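\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathcal{OPT}}
\newcommand{\CR}{\mathcal{CR}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\cred}{\mathit{cr}}

\begin{document}
\title{Constant-Competitive Scheduling for Squared Flow Time When Job Sizes
Arrive in Random Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Squared Flow Time in Random Order}
\institute{}
\maketitle

\begin{abstract}
The sum of squared flow times, whose square root is the $\ell_2$ norm of flow
time, penalizes both slow average service and starvation. On a single
preemptive machine without extra speed, every online algorithm for this
objective has a competitive ratio polynomial in the number of jobs.

We prove that this barrier disappears when the job sizes come in random order.
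An adversary chooses arbitrary integer release times and an arbitrary list of
integer sizes, and the sizes are assigned to the release times by a uniformly
random permutation. We give a deterministic online algorithm whose expected sum
of squared flow times is within an absolute constant factor of the expected
offline optimum. The algorithm sees the size of a job at its release. It uses no
extra speed and no estimate of the number of jobs, the load, or the size
distribution. The result extends to the sum of $\gamma$th powers for
$1<\gamma\le 2$, and it covers i.i.d.\ sizes that are independent of the release
times. In the same model, SRPT, FCFS, and their combination by any fixed
starvation threshold still lose a polynomial factor for squared flow time.
\end{abstract}

\section{Introduction}\label{sec:intro}
A user of a server cares about how long a job stays in the system. If job $J_i$
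is released at time $r_i$ and schedule $\mathcal{S}$ completes it at time
$c_i(\mathcal{S})$, this duration is the flow time
\[
f_i(\mathcal{S})=c_i(\mathcal{S})-r_i .
\]
Shortest Remaining Processing Time (SRPT) is optimal for the average flow time,
and First-Come-First-Served (FCFS) is optimal for the maximum. The usual
compromise is to minimize $\sum_i f_i(\mathcal{S})^2$, or equivalently the
$\ell_2$ norm of flow time.

This compromise is hard to achieve online. Bansal and Pruhs~\cite{BP10} showed
that no algorithm is $n^{o(1)}$-competitive on $n$ jobs. Kuo~\cite{Kuo} proposed
the algorithm $BAL(\theta)$, which follows SRPT but gives priority to a job once
its time in the system reaches $\theta$ times its remaining size. Given a good
estimate of $n$, it is $O(n^{1/3})$-competitive for the $\ell_2$ norm.

The lower bound needs an adversary who decides when the small jobs come and when
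the large ones come. We ask what happens if the adversary loses only this power.
It still chooses all release times, so it can create bursts, pauses, and long
periods of overload. It also chooses the list of sizes. The order of the sizes,
however, is random. This restriction rescues neither SRPT nor FCFS.

\begin{example}
Release one job at each of the times $0,\dots,n-1$. One size is $3$ and the
others are $1$. With probability about $1/2$, the large job is in the first
half, and SRPT postpones it until the end. The expected sum of squares is
$\Omega(n^2)$ under SRPT and $O(n)$ under FCFS.
\end{example}

\begin{example}
Change the size $3$ to $n$. Under FCFS, every job behind the large one has flow
time $n$. The expected sum of squares is $\Omega(n^3)$ under FCFS and $O(n^2)$
under SRPT.
\end{example}

In this paper, we replace the starvation threshold by a system of credits. Jobs
are grouped into size classes. Each arrival earns credit for its class, and a
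class may keep work waiting only as far as its credit allows. In every time
slot, the algorithm cuts the credits until some class has none to spare, and it
serves that class.

\subsection{Our Result}
Fix $\gamma\in(1,2]$ and let $F(\mathcal{S})=\sum_i f_i(\mathcal{S})^\gamma$.
The main case is $\gamma=2$. Our algorithm, $CREDIT$, is deterministic and needs
to know only $\gamma$ in advance. Let $\CR$ be its schedule, and let $\OPT$ be
an offline schedule that minimizes $F$ on the realized instance.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let
$1<\gamma\le2$. Take any $n$ nonnegative integer release times and any $n$
positive integer sizes, and match them by a uniformly random permutation. On a
single preemptive unit-speed machine, with sizes revealed at release,
\[
\E[F(\CR)]\le C\cdot\E[F(\OPT)].
\]
\end{theorem}

For $\gamma=2$, the theorem says that the root mean square flow time, taken over
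the jobs and the random order, is optimal up to a constant factor. Conditioning
on the release times and on the multiset of sizes gives the following.

\begin{corollary}
The same inequality holds when the integer release times have any joint
distribution, and the integer sizes are i.i.d.\ (or exchangeable) and
independent of the release times.
\end{corollary}

Thus the arrival rate may change arbitrarily, the load may exceed one, and the
sizes may be heavy-tailed. No fixed starvation threshold gives such a guarantee.
Appendix~\ref{app:bal} shows that, for $\gamma=2$, the corresponding ratio of
$BAL(\theta)$ is $\Omega(n^{1/3})$ even if $\theta$ depends on $n$. This is
$\Omega(n^{1/6})$ after taking square roots.

\subsection{Related Work}
The closest work is Kuo's~\cite{Kuo}. We adopt its slotted model, and we also
compare a job's age with its size and bound the optimum through remaining work.
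The known constant ratios for adversarial inputs use a faster machine. SRPT is
$O(1/\epsilon)$-competitive for the $\ell_2$ norm with speed
$1+\epsilon$~\cite{BP10}, and Round Robin is $O(1)$-competitive with a
sufficiently large constant speed~\cite{IKM}. To our knowledge,
Theorem~\ref{thm:main} is the first constant ratio at unit speed that allows
both arbitrary release times and an arbitrary size distribution.

In queueing theory, priorities that grow with waiting time go back to
Kleinrock~\cite{Kle}. Van Mieghem~\cite{vM} proved that the generalized $c\mu$
rule is asymptotically optimal for convex delay costs, in heavy traffic and with
a fixed set of classes. For our objective, that rule delays a job of size $x$ in
proportion to $x^{1/(\gamma-1)}$. We aim for the same proportions, but our bound
involves no limit and is uniform in the number of classes.

Random order is a standard way to weaken an adversary~\cite{GS}. It has been
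used for makespan~\cite{AJ} and for norms of machine loads~\cite{Mol}. Becchetti
et al.~\cite{BLMSV} combined adversarial release times with random sizes for
non-clairvoyant total flow time.

Three other ideas are borrowed. The form of our credits was suggested by the
inclusion probabilities in priority sampling~\cite{DLT}. Overloaded intervals
are the covering constraints of Bansal and Pruhs~\cite{BP14}. Stopping an
exchangeable sequence from its far end is the device behind the
reverse-martingale proof of the ballot theorem.

\section{Definitions and the Algorithm}\label{sec:alg}
The jobs $J_1,\dots,J_n$ have release times $r_1\le\dots\le r_n$ and sizes
$p_1,\dots,p_n$. A job with a smaller index is called older. Equal entries in
the list of sizes are treated as distinct objects. All times are integers, and
in slot $[t]$ the machine executes at most one unit of one job between times $t$
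and $t+1$.

Job $J_i$ is \textbf{active} at time $t$ if $r_i\le t<c_i(\mathcal{S})$. Its
\textbf{age} at time $t$ is $t-r_i+1$. Define
\[
\cost(t,\mathcal{S})=\sum_{J_i\text{ active at }t}(t-r_i+1)^{\gamma-1}.
\]
Because $f^\gamma/2\le\sum_{a=1}^f a^{\gamma-1}\le f^\gamma$, we have
\begin{equation}\label{eq:cost}
F(\mathcal{S})/2\le\sum_t\cost(t,\mathcal{S})\le F(\mathcal{S}).
\end{equation}

The \textbf{class} of $J_i$ is the power of two $x$ with $x\le p_i<2x$. Let
\[
d_x=x^{1/(\gamma-1)},
\]
so that $d_x=x$ when $\gamma=2$. The letters $x$, $k$, and $w$ always range over
$1,2,4,\dots$. All hidden constants are absolute.

\subsection{The Algorithm}
Every released job $J_i$ has a \textbf{level} $y_i$, which starts at $\infty$
and never increases. If the job is in class $x$, its \textbf{credit} is
\[
p_i\min\{2,\;y_id_x\}.
\]
A job continues to have a level and a credit after it is completed. The credit
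of a class is the total credit of its released jobs.

Let $q_t(x)$ be the remaining work of the active class-$x$ jobs at time $t$
under $\CR$. The algorithm requires every class with $q_t(x)>0$ to have credit
at least $q_t(x)+x$. In slot $[t]$, it applies to all levels the lowest
\textbf{cap} $\lambda_t$ that respects this requirement.

\begin{algorithm}[t]
\caption{$CREDIT$}
\begin{algorithmic}[1]
\FOR{$t\gets0$ to $\infty$}
\STATE $y_i\gets\infty$ for every job with $r_i=t$
\FOR{every class $x$ with $q_t(x)>0$}
\STATE $\lambda_t(x)\gets$ the least $\lambda\ge0$ such that
$\sum p_i\min\{2,y_id_x,\lambda d_x\}\ge q_t(x)+x$, where the sum is over the
released jobs of class $x$
\ENDFOR
\STATE $\lambda_t\gets\max_x\lambda_t(x)$, or $0$ if no job is active
\STATE $y_i\gets\min\{y_i,\lambda_t\}$ for every released job
\IF{some job is active}
\STATE Choose the smallest class $x$ with $\lambda_t(x)=\lambda_t$ and execute
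its oldest active job in slot $[t]$
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{example}
Let $\gamma=2$. Suppose that a job of size $L$, a power of two, is followed by
one unit job per slot. The class of the large job asks for a cap between $1/L$
and $2/L$. At such a cap, it takes $\Theta(L)$ arrivals to earn the credit for
one more waiting unit job. Hence the large job finishes after $\Theta(L^2)$
slots. At that age, keeping it waiting costs about as much per slot as keeping
$L$ unit jobs waiting.
\end{example}

Let $\cred_t(x)$ be the credit of class $x$ after the cap $\lambda_t$ is
applied. Levels and credits ``in slot $[t]$'' always refer to this moment. In
particular, the level of $J_i$ in slot $[t]$ is $\min_{r_i\le u\le t}\lambda_u$.

\begin{lemma}\label{lem:inv}
The algorithm is well defined, and the following hold in every slot $[t]$.
\begin{description}
\item[P1:] If $q_t(x)>0$, then $\cred_t(x)\ge q_t(x)+x$.
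\item[P2:] Class $x$ has at most $\cred_t(x)/x$ active jobs, and they are its
youngest released jobs.
\item[P3:] If class $x$ is served, then $\cred_t(x)=q_t(x)+x$ and
$0<\lambda_td_x\le2$. Moreover, some job of class $x$ has level exactly
$\lambda_t$.
\end{description}
\end{lemma}

\begin{proof}
A new job of class $x$ adds $2p_i$ to the credit and $p_i\ge x$ to the remaining
work. By induction on $t$, the inequality in P1 therefore holds before the cap
is applied, whether or not the class was empty. The sum in Line~4 is continuous
and nondecreasing in $\lambda$. It is zero at $0$ and constant for
$\lambda\ge2/d_x$. Thus $\lambda_t(x)$ exists, lies in $(0,2/d_x]$, and gives
equality in Line~4. This proves P1 and the first part of P3. If all levels in
the served class were below $\lambda_t$, a smaller $\lambda$ would satisfy
Line~4, which proves the rest of P3.

Each class is served oldest first. So its active jobs are its youngest jobs, and
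at most one of them has been started. If there are $N\ge1$ of them, then
$q_t(x)\ge(N-1)x$, and P2 follows from P1. \qed
\end{proof}

\section{Measuring Congestion: Proof of Theorem~\ref{thm:main}}\label{sec:win}
We compare both $\CR$ and $\OPT$ with a quantity that depends only on the
instance. Fix a time $t$. Give the jobs released by time $t$ the \textbf{ranks}
$1,2,\dots$, from the youngest to the oldest. Let $a_\rho$ be the age at time
$t$ of the job of rank $\rho$. The numbers $a_1\le a_2\le\cdots$ are not random.

\begin{definition}
A \textbf{window} at time $t$ is a pair $(m,k)$, where $m$ is a rank and $k$ is
the class of some job of rank at most $m$. Its \textbf{members} are the jobs of
rank at most $m$ and class at most $k$. Let $A_x$ be the total size of its
class-$x$ members, and define
\begin{gather*}
A=\sum_xA_x,\qquad S=\sum_xd_xA_x,\qquad Z=A-a_m,\\
g=\max\bigl(\{0\}\cup\{a_\rho\mid\rho\le m,\ a_\rho>8\rho A/m\}\bigr).
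\end{gather*}
The window is \textbf{overloaded} if $Z\ge0$. Its \textbf{scale} $w$ is the
least power of two that is at least $\max\{k,Z,g\}$. Its \textbf{pressure} is
$wA/S$.
\end{definition}

The scale accounts for three sources of backlog: a large job ($k$), excess work
($Z$), and work that was drained during a recent pause in the arrivals ($g$). To
interpret the pressure, suppose that work arrives at unit rate and every
class-$x$ member waits for time $zd_x$. On average, $zS/A$ units of work are
then waiting. So holding a backlog of $w$ takes $z=wA/S$, and it costs about
$wz^{\gamma-1}$ per slot.

For $z>0$, let $M_t(w,z)$ be the largest $m$ such that some overloaded window
$(m,k)$ at time $t$ has scale $w$ and pressure at least $z$. Set $M_t(w,z)=0$ if
there is no such window. Let $\nu$ be the measure on $(0,\infty)$ with
$\nu((0,z])=z^{\gamma-1}$, and define
\[
\Phi=\sum_t\sum_w w\int_0^\infty\mathbf{1}[M_t(w,z)>0]\,d\nu(z).
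\]
Theorem~\ref{thm:main} is the combination of the next two theorems. They are
proved in Sections~\ref{sec:upper} and~\ref{sec:lower}.

\begin{theorem}\label{thm:upper}
Under the assumptions of Theorem~\ref{thm:main}, $\E[F(\CR)]=O(\E[\Phi])$.
\end{theorem}

\begin{theorem}\label{thm:lower}
Under the assumptions of Theorem~\ref{thm:main}, $\E[\Phi]=O(\E[F(\OPT)])$.
\end{theorem}

\subsection{How the Random Order Is Used}
The expected cost may be dominated by rare periods of congestion, and
conditioning on such a period can bias the order of the sizes. The definition of
$M_t(w,z)$ avoids this bias.

Fix $t$ and a rank $M$. Let $\G_M$ be the information that specifies which list
entry is assigned to each job, except for the jobs of ranks $1,\dots,M$. Given
$\G_M$, the remaining entries occupy these ranks in uniformly random order. The
numbers $A,S,Z,g$ of a window $(m,k)$ depend only on the release times and on
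the multiset of sizes in ranks $1,\dots,m$. For $m\ge M$, this multiset is
determined by $\G_M$. Hence
\begin{equation}\label{eq:stop}
\text{the event }\{M_t(w,z)=M\}\text{ is determined by }\G_M .
\end{equation}

Next, we measure how evenly each class is spread. Let $N_x(\rho)$ be the number
of class-$x$ jobs of rank at most $\rho$. Let $\eta_x(M)$ be the least
$\eta\ge0$ such that
\begin{equation}\label{eq:eta}
\frac{\rho N_x(M)}{2M}-\eta\le N_x(\rho)\le\frac{2\rho N_x(M)}{M}+\eta
\qquad\text{for all }\rho\le M.
\end{equation}
Define $H(M,k)=\sum_{x\le k}x\,\eta_x(M)$. The following estimate is proved in
Appendix~\ref{app:eta}.

\begin{lemma}\label{lem:eta}
There is an absolute constant $K\ge1$ such that
$\E[H(M,k)\mid\G_M]\le Kk/8$ for all $t$, $M$, and $k$.
\end{lemma}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
Fix a time $t$ at which $\CR$ has an active job, and let $y_i$ denote the levels
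in slot $[t]$. We associate a window with every $\lambda\in(0,\lambda_t)$.

Let $s$ be the earliest time such that $\lambda_u>\lambda$ for all $u\in[s,t]$.
Call a job \textbf{new} if it is released in $[s,t]$, and \textbf{old} if it is
released before $s$. The new jobs are exactly those with $y_i>\lambda$. Old jobs
have level at most $\lambda$ in slot $[s-1]$, so their credits do not change
from slot $[s-1]$ through slot $[t]$.

Call class $x$ \textbf{light} if $\lambda d_x<2$. By P3, a class served in a
slot $[u]$ with $u\in[s,t]$ is light and has a job released in $[s,u]$. So there
are new jobs in light classes, and they are the members of a window $(m,k)$,
where $m$ is the number of new jobs. We denote this window by
$\mathcal{W}(\lambda)$ and omit the argument $\lambda$ from $A_x,A,S,Z,g,w$.

The part of the credit of class $x$ that lies above $\lambda$ is
\[
v_x(\lambda)=\sum_{J_i\text{ in class }x,\ r_i\le t}
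p_i\bigl(\min\{2,y_id_x\}-\min\{2,\lambda d_x\}\bigr)^+ .
\]
Let $v=\sum_xv_x$. The function $v_x$ is continuous and piecewise linear, with
$v_x(0)=\cred_t(x)$ and $v_x(\lambda_t)=0$. Except at finitely many points,
\begin{equation}\label{eq:der}
-v_x'(\lambda)=d_xA_x\qquad\text{and}\qquad-v'(\lambda)=S .
\end{equation}

\subsection{Credit Implies Overload}
\begin{lemma}\label{lem:over}
The window $\mathcal{W}(\lambda)$ is overloaded, and $v(\lambda)\le6w$.
\end{lemma}

\begin{proof}
Consider a class $x$ that has members. Let $e_x$ be the number of slots among
$[s],\dots,[t]$ in which it is served. Let $B_x\ge v_x(\lambda)$ be the credit
of its new jobs in slot $[t]$. We claim that
\begin{equation}\label{eq:class}
A_x-e_x\ge\max\{0,\;B_x/2-x\}.
\end{equation}
If $e_x=0$, this follows from $B_x\le2A_x$.

Otherwise, let $[u]$ be the last of these slots in which class $x$ is served.
Let $B'>0$ be the credit of its new jobs in slot $[u]$, and let $A'$ be the
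total size of its jobs released in $[u+1,t]$. Then $B_x\le B'+2A'$. Let $B_0$ be
the credit of its old jobs, and let $q_0$ be their remaining work at time $s$.
Counting work gives
\[
A_x-e_x=A'+q_u(x)-q_0-1,
\]
and P3 gives $q_u(x)=B_0+B'-x$.

If $q_0=0$, then $q_u(x)-q_0\ge\max\{1,B'-x\}$. If $q_0>0$, then P1 in slot
$[s-1]$ gives $q_0\le B_0-x$. The integer $q_u(x)-q_0$ is then at least $B'>0$,
so the same bound holds. In both cases,
\[
A_x-e_x\ge A'+(B'-2x)^+\ge\max\{0,\;A'+B'/2-x\},
\]
which proves Eq.~\eqref{eq:class}.

Every slot among $[s],\dots,[t]$ serves a class that has members. Hence
$\sum_xe_x=t-s+1\ge a_m$. Classes without members have $v_x(\lambda)=0$. Summing
Eq.~\eqref{eq:class} gives $Z\ge\max\{0,v(\lambda)/2-2k\}$. Therefore $Z\ge0$
and $v(\lambda)\le2Z+4k\le6w$. \qed
\end{proof}

\subsection{Charging Active Jobs to Credit}
For a class $x$ with members in $\mathcal{W}(\lambda)$, take its
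$1+\lfloor v_x(\lambda)/x\rfloor$ youngest members, or all of them if there are
fewer. Let $b_x$ be the largest age among them. For other classes, set $b_x=0$.

\begin{lemma}\label{lem:charge}
$\displaystyle\cost(t,\CR)\le\int_0^{\lambda_t}
S\Bigl(\frac1S\sum_xA_xb_x\Bigr)^{\gamma-1}d\lambda$.
\end{lemma}

\begin{proof}
Suppose that class $x$ has $N$ active jobs. By P2, $Nx\le v_x(0)$. For
$h=1,\dots,N$, define the disjoint sets
\[
\Lambda_h=\{\lambda\in(0,\lambda_t)\mid(h-1)x\le v_x(0)-v_x(\lambda)<hx\}.
\]
By Eq.~\eqref{eq:der}, $\int_{\Lambda_h}d_xA_x\,d\lambda=x$.

Let $J$ be the $h$th oldest active job of class $x$, and take
$\lambda\in\Lambda_h$ with $A_x>0$. Old jobs contribute nothing to
$v_x(\lambda)$, so their credit is less than $hx$. By P2 in slot $[s-1]$, fewer
than $h$ old jobs of class $x$ are active. (If $s=0$, there are no old jobs.)
Thus $J$ is a member. It is the $(N-h+1)$th youngest job of its class, and
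$N-h\le v_x(0)/x-h<v_x(\lambda)/x$. So its age is at most $b_x$.

Since $x=d_x^{\gamma-1}$, the contribution of $J$ to $\cost(t,\CR)$ is at most
\[
\frac1x\int_{\Lambda_h}d_xA_x\,b_x^{\gamma-1}\,d\lambda
=\int_{\Lambda_h}d_xA_x\,(b_x/d_x)^{\gamma-1}\,d\lambda .
\]
Sum over $h$ and $x$. The function $z\mapsto z^{\gamma-1}$ is concave, so
Jensen's inequality with weights $d_xA_x/S$ completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:age}
Let $\mathcal{W}(\lambda)=(m,k)$. For every rank $M\ge m$,
\[
\sum_xA_xb_x\le513\,A\,\bigl(w+H(M,w)\bigr).
\]
\end{lemma}

\begin{proof}
Consider a class $x$ with members, and write $\eta_x=\eta_x(M)$. We have
$b_x=a_\rho$ for some $\rho\le m$ with $N_x(\rho)\le1+v_x(\lambda)/x$. Use the
upper bound of Eq.~\eqref{eq:eta} at $m$ and then the lower bound at $\rho$:
\[
\frac{\rho N_x(m)}{m}\le\frac{2\rho N_x(M)}{M}+\eta_x\le4N_x(\rho)+5\eta_x .
\]
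The definition of $g$ gives $a_\rho\le g+8\rho A/m$. Also $A_x\le2xN_x(m)$.
Therefore
\[
A_xb_x\le A_xg+16A\bigl(4x+4v_x(\lambda)+5x\eta_x\bigr).
\]
The sum over $x$ is at most $A\,(g+128k+64v(\lambda)+80H(M,k))$. Finally,
$g\le w$, $k\le w$, and $v(\lambda)\le6w$. \qed
\end{proof}

\subsection{Taking Expectations}
Define $Y_t(w,z)=1+H(M_t(w,z),w)/w$ if $M_t(w,z)>0$, and $Y_t(w,z)=0$ otherwise.
By Eq.~\eqref{eq:stop} and Lemma~\ref{lem:eta},
\begin{equation}\label{eq:Y}
\E[Y_t(w,z)]\le(1+K/8)\Pr[M_t(w,z)>0].
\end{equation}

Suppose that $\mathcal{W}(\lambda)=(m,k)$ has scale $w$ and pressure $\zeta$. It
is overloaded, so $M_t(w,z)\ge m$ for every $z\in(0,\zeta]$. For every such $z$,
Lemma~\ref{lem:age} and $\gamma-1\le1$ give
\[
\Bigl(\frac1S\sum_xA_xb_x\Bigr)^{\gamma-1}\le513\,\zeta^{\gamma-1}Y_t(w,z).
\]
Averaging over $z\in(0,\zeta]$ with respect to $\nu$, we see that the left side
is at most $513\int_0^\infty Y_t(w,z)\,d\nu(z)$.

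Now fix $w$, and consider the set of $\lambda$ for which $\mathcal{W}(\lambda)$
has scale $w$. On this set, $0\le v(\lambda)\le6w$. Because $v$ is nonincreasing
and $S=-v'$, the integral of $S$ over the set is at most $6w$.
Lemma~\ref{lem:charge} then yields
\[
\cost(t,\CR)\le6\cdot513\sum_ww\int_0^\infty Y_t(w,z)\,d\nu(z).
\]
This also holds when no job is active. Summing over $t$ and using
Eqs.~\eqref{eq:cost} and~\eqref{eq:Y} proves Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
Let $c\in(0,1)$ be a small absolute constant, to be fixed in
Section~\ref{sec:key}. A class-$x$ job is \textbf{$z$-late} at time $u$ if its
age is at least $czd_x$. Let $V_z(u)$ be the remaining work of the $z$-late jobs
at time $u$ under $\OPT$, and let
\[
U(w,z)=\{u\mid V_z(u)\ge cw\}.
\]
Call an interval $I$ of integers \textbf{dense} if $|I\cap U(w,z)|\ge c|I|$. Let
$\widehat U(w,z)$ be the union of the dense intervals.

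An overloaded window at time $t$ need not make $\OPT$ expensive at time $t$
itself. The next lemma, proved in Section~\ref{sec:key}, shows that with
constant probability it does so on a constant fraction of some interval
containing $t$.

\begin{lemma}\label{lem:key}
If $c$ is small enough, then for all $t$, $w$, and $z$,
\[
\Pr[t\in\widehat U(w,z)]\ge\tfrac1{64}\Pr[M_t(w,z)>0].
\]
\end{lemma}

There are finitely many dense intervals. In a minimal subfamily with the same
union, each integer lies in at most two intervals. Hence
$|\widehat U(w,z)|\le2|U(w,z)|/c$. The powers of two with $cw\le V_z(u)$ sum to
at most $2V_z(u)/c$. By Lemma~\ref{lem:key},
\[
\E[\Phi]\le\frac{128}{c}\,\E\sum_ww\int_0^\infty|U(w,z)|\,d\nu(z)
\le\frac{256}{c^2}\,\E\sum_u\int_0^\infty V_z(u)\,d\nu(z).
\]
An active job of class $x$ and age $a$ contributes at most
$2x\,(a/(cd_x))^{\gamma-1}\le2a^{\gamma-1}/c$ to the last integral. So that
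integral is at most $2\cost(u,\OPT)/c$. By Eq.~\eqref{eq:cost},
$\E[\Phi]\le512\,c^{-3}\,\E[F(\OPT)]$, which proves Theorem~\ref{thm:lower}.

\section{Proof of Lemma~\ref{lem:key}}\label{sec:key}
By Eq.~\eqref{eq:stop}, we may condition on an outcome of $\G_m$ for which
$M_t(w,z)=m>0$. Fix an overloaded window $(m,k)$ with scale $w$ and pressure at
least $z$. The numbers $A_x,A,S,Z,g$ are now fixed, and
\begin{equation}\label{eq:fixed}
a_m\le A,\qquad zS\le wA .
\end{equation}
The only remaining randomness is the uniform order of the entries in ranks
$1,\dots,m$. We show that $t$ lies in a dense interval with probability at least
$1/64$. Ranks always refer to time $t$.

Consider the auxiliary schedule that runs FCFS on the members alone, and let
$W(u)$ be its remaining work at time $u$. It never idles while a member is
active. So under $\OPT$, the members released by time $u$ have at least $W(u)$
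remaining work at time $u$. Also,
\begin{equation}\label{eq:W}
\text{the members released in }[s,u]\text{ have total size at most }W(u)+u-s.
\end{equation}

Write $\eta_x=\eta_x(m)$ and $H=H(m,k)$. Let $P_x(\rho)$ be the total size of
the class-$x$ members of rank at most $\rho$, and let $P=\sum_xP_x$. Sizes in
class $x$ lie in $[x,2x)$, so Eq.~\eqref{eq:eta} gives, for $x\le k$ and
$\rho\le m$,
\begin{equation}\label{eq:P}
\frac{\rho A_x}{4m}-x\eta_x\le P_x(\rho)\le\frac{4\rho A_x}{m}+2x\eta_x .
\end{equation}

Define the recent peak $D=\max\{W(u)\mid t-g\le u\le t\}$. We claim that
\begin{equation}\label{eq:D}
g\le2D+4H\qquad\text{and}\qquad w\le2\max\{k,\;2D+4H\}.
\end{equation}
Suppose that $g>0$, so $g=a_\rho>8\rho A/m$ for some $\rho\le m$. By
Eq.~\eqref{eq:P}, the members of rank greater than $\rho$ have total size
$A-P(\rho)\ge a_m-g/2-2H$. They are released in $[t-a_m+1,\,t-g+1]$. Thus
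Eq.~\eqref{eq:W} gives $W(t-g+1)\ge g/2-2H$, which proves the first inequality.
Eq.~\eqref{eq:W} also gives $Z\le W(t)\le D$, and the second inequality follows.

By Lemma~\ref{lem:eta} and Markov's inequality, $\Pr[H\le Kk]\ge7/8$. Therefore
one of the following holds.
\begin{description}
\item[Case 1:] $\Pr[H\le Kk\text{ and }D\ge16Kk]\ge1/8$.
\item[Case 2:] $\Pr[H\le Kk\text{ and }D<16Kk]\ge3/4$.
\end{description}

\subsection{The First Case: A High Peak}
Fix any order with $H\le Kk$ and $D\ge16Kk$. Then $D\ge16$ and $H\le D/16$. By
Eq.~\eqref{eq:D}, $g\le3D$ and $w\le5D$. Let $u_0\in[t-g,t]$ satisfy $W(u_0)=D$,
and take any integer $u$ with
\[
u_0+D/4\le u\le u_0+D/2 .
\]
At time $u$, $\OPT$ has at least $D/2$ remaining work on the members released by
time $u_0$. We show that at least $D/4$ of it is $z$-late.

Consider such a member that is not $z$-late at time $u$. Let $x$ be its class,
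$\rho$ its rank, $r$ its release time, and $\alpha<czd_x$ its age at time $u$.
Then $\alpha\ge D/4$ and $\alpha\ge u_0-r$. By Eq.~\eqref{eq:W},
\[
P(\rho)\le W(t)+t-r\le D+g+\alpha\le17\alpha .
\]
Summing the lower bound of Eq.~\eqref{eq:P} over the classes gives
\[
\frac{\rho}{m}\le\frac{4(P(\rho)+H)}{A}\le\frac{72\alpha}{A}
\le\frac{72\,czd_x}{A}.
\]
In each class, apply the upper bound of Eq.~\eqref{eq:P} to the largest such
rank. By Eq.~\eqref{eq:fixed}, the members released by time $u_0$ that are not
$z$-late have total size at most
\[
288\,czS/A+2H\le288\,cw+D/8\le D/4
\]
when $c$ is small enough. Hence $V_z(u)\ge D/4\ge cw$, that is, $u\in U(w,z)$.

There are at least $D/8$ choices of $u$. All of them lie in the interval
$[t-g,\,t+\lfloor D/2\rfloor]$, which contains $t$ and has at most $4D$
elements. This interval is dense if $c\le1/32$. So $t\in\widehat U(w,z)$ with
probability at least $1/8$.

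\subsection{The Second Case: Little Idle Time}
In Case 2, some order has $H\le Kk$ and $D<16Kk$. Since $w$ does not depend on
the order, Eq.~\eqref{eq:D} gives $w\le72Kk$.

The number of idle slots of the auxiliary schedule between times $t-a_m+1$ and
$t$ is $(a_m-1)-(A-W(t))\le W(t)\le D$. Thus, with probability at least $3/4$,
there are fewer than $16Kk$ such slots. The next lemma shows that one randomly
placed job of class $k$ then creates a lasting backlog. Let
$\varepsilon=1/(1040K)$.

\begin{lemma}\label{lem:noise}
In Case 2, with probability at least $1/64$, there are at least
$\varepsilon A/2$ times $u$ with $W(u)\ge k/8$.
\end{lemma}

\begin{proof}
Let $\omega_j$ be the time for which member $J_j$ waits before it starts in the
auxiliary schedule. Adding $J_j$ raises the remaining work from $\omega_j$ to
$\omega_j+p_j$, and each busy slot lowers it by one. The remaining work starts
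and ends at zero. So for every integer $h\ge1$,
\begin{equation}\label{eq:cross}
|\{u\mid W(u)=h\}|=|\{j\mid\omega_j<h\le\omega_j+p_j\}| .
\end{equation}

Call a member \textbf{small} if its size is less than $k/4$. By
Eq.~\eqref{eq:cross}, every other member $J_j$ accounts for at least $p_j/2$
times with $W(u)\ge k/8$. If those members have total size at least
$\varepsilon A$, the conclusion holds for every order. Assume otherwise. Then
the small members have total size at least $(1-\varepsilon)A$. Also
$k\le\varepsilon A$, because some member has class $k$.

We now identify members with their list entries. Fix a member $J$ of class $k$.
Independently of the order $\sigma$, choose a small member $J'$ with probability
proportional to its size. Let $\sigma'$ be $\sigma$ with $J$ and $J'$ exchanged.
Then $\sigma'$ is also uniform, so it suffices to prove the conclusion for
$\sigma'$.

Reversing the order shows that, with probability at least $1/2$, at least half
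of the small work precedes $J$ in $\sigma$. With probability at least $1/4$,
this happens and there are fewer than $16Kk$ idle slots. Fix such an order
$\sigma$.

Cut the sequence of small members that precede $J$ into consecutive blocks of
total size in $[\varepsilon A,2\varepsilon A)$. Discard a final remainder of
size less than $\varepsilon A$. There are at least
$(1-3\varepsilon)/(4\varepsilon)\ge1/(8\varepsilon)$ blocks. Call a block other
than the last \textbf{good} if there are at most $k/2$ idle slots between its
first release and the last release of the next block. Each idle slot is counted
for at most two blocks. So at most $64K+1\le1/(16\varepsilon)$ blocks are not
good. The good blocks have total size at least $A/16$, and hence $J'$ lies in a
good block with probability at least $1/16$.

Suppose that it does. In $\sigma'$, the size at the position of $J'$ grows by at
least $3k/4$. All other positions before the original position of $J$ are
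unchanged. Under FCFS, this postpones the start of each member of the next block
by at least $3k/4$ minus the intervening idle time under $\sigma$. That idle
time is at most $k/2$. So every member of the next block waits at least $k/4$
under $\sigma'$. By Eq.~\eqref{eq:cross}, there are then at least
$\varepsilon A$ times with $W(u)\ge k/4$. The total probability is at least
$\frac14\cdot\frac1{16}$. \qed
\end{proof}

Fix an order for which the conclusion of Lemma~\ref{lem:noise} holds. All the
times it provides lie in $I=[t-a_m+1,\,t+A]$. This interval contains $t$ and has
at most $2A$ elements.

After its release, a class-$x$ member fails to be $z$-late at no more than
$czd_x$ times. Let $R(u)$ be the total size of the released members that are not
$z$-late at time $u$. By Eq.~\eqref{eq:fixed},
\[
\sum_uR(u)\le czS\le cwA\le72\,cKkA .
\]
For small enough $c$, at most $1152\,cKA\le\varepsilon A/4$ times have
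$R(u)>k/16$. Thus at least $\varepsilon A/4$ times $u\in I$ satisfy
\[
V_z(u)\ge W(u)-R(u)\ge k/16\ge cw .
\]
So $I$ is dense if $c\le\varepsilon/8$, and $t\in\widehat U(w,z)$ with
probability at least $1/64$.

In both cases, the requirements on $c$ depend only on the absolute constant $K$.
This completes the proof of Lemma~\ref{lem:key}.

\section{Concluding Remark}
The polynomial lower bound for squared flow time depends on the adversary's
control over the order of the sizes. Without that control, a scheduler can
mitigate starvation at a constant-factor loss, whatever the release times and
the sizes are. We have not tried to optimize the constant, and the proof gives a
large one.

Two questions remain open. The first is the case $\gamma>2$, where the concavity
used in Section~\ref{sec:upper} fails. The second is whether a constant bound
also holds for the ratio of the expected norms $\E[F^{1/\gamma}]$;
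Theorem~\ref{thm:main} compares the expectations of $F$.

\appendix
\section{Discussion on Fixed Starvation Thresholds}\label{app:bal}
Under $BAL(\theta)$~\cite{Kuo}, job $J_i$ becomes starving once $t-r_i$ is at
least $\theta$ times its remaining size. Starving jobs are served in the order
in which they became starving. If there are none, the remaining units of work
are executed in the order in which SRPT executes them. FCFS and SRPT are the
cases $\theta=0$ and $\theta=\infty$. Let $\mathcal{BAL}$ be the resulting
schedule.

\begin{proposition}
Let $\gamma=2$, let $n\ge16$ be a power of two, and let $\theta\in[0,\infty]$.
There are $n$ release times and $n$ sizes such that, in random order,
\[
\frac{\E[F(\mathcal{BAL})]}{\E[F(\OPT)]}
=\Omega\Bigl(\min\{n,1+\theta\}+\frac{n}{(1+\theta)^2}\Bigr)=\Omega(n^{1/3}).
\]
\end{proposition}

\begin{proof}
The ratio is at least $1$, so for the first term we may assume $\theta\ge2$. Let
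$\ell$ be the largest power of two that is at most $\min\{n,\theta\}$. Use
$n/\ell$ groups of $\ell$ consecutive release times, with gaps of $3n$ between
the groups. Let $n/\ell$ sizes be $3$ and the others be $1$.

If a group receives $X$ large jobs, its flow times under FCFS are at most
$1+2X$. Since $\E[X^2]\le2$, we have $\E[F(\OPT)]=O(n)$. Also
$\Pr[X=1]\ge(1-1/\ell)^{\ell-1}\ge1/e$. So with probability at least $1/(2e)$, a
group has exactly one large job and it lies in the first half. After its first
slot, this job waits until it starves or the releases of the group end. Its flow
time is at least $\ell/2$. Hence $\E[F(\mathcal{BAL})]=\Omega(n\ell)$.

For the second term, we may assume $1+\theta\le n/16$. Use the release times
$0,\dots,n-1$, one size $L=\lfloor n/(4(1+\theta))\rfloor\ge4$, and $n-1$ unit
sizes. Giving the large job the lowest priority shows that $F(\OPT)=O(n^2)$.

With probability $1/4$, the large job is released before time $n/4$. It starves
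within $\lceil\theta L\rceil$ slots, and no unit job is delayed before then. So
$BAL(\theta)$ completes it by time $n/2$. At every time $t\in[n/2,n-1]$, the
remaining work is $L$, and it consists of unit jobs of distinct ages. Thus
$\cost(t,\mathcal{BAL})\ge L^2/2$ at these times, and
$\E[F(\mathcal{BAL})]=\Omega(nL^2)$. The worse of the two inputs gives the
claimed bound. \qed
\end{proof}

\section{Proof of Lemma~\ref{lem:eta}}\label{app:eta}
Since $\sum_{x\le k}x<2k$, it suffices to show that
$\E[\eta_x(M)\mid\G_M]=O(1)$. Condition on $\G_M$. Let $b=N_x(M)$ and $\mu=b/M$.
If $b=0$, then $\eta_x(M)=0$, so assume $b\ge1$.

The variable $N_x(\rho)$ is the sum of $\rho$ indicators sampled without
replacement. By Hoeffding's comparison theorem~\cite[Theorem~4]{Hoe}, the
expectation of a continuous convex function of such a sum is at most its value
for sampling with replacement. Therefore
\[
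\E[2^{N_x(\rho)}]\le e^{\mu\rho}\qquad\text{and}\qquad
\E[2^{-N_x(\rho)}]\le e^{-\mu\rho/2}.
\]

For $j=0,\dots,b$, let $\rho_j=\lfloor j/\mu\rfloor$. Then
$j-1\le\mu\rho_j\le j$, $\rho_0=0$, and $\rho_b=M$. For
$\rho_{j-1}\le\rho\le\rho_j$,
\[
N_x(\rho)-2\mu\rho\le N_x(\rho_j)-2j+4,\qquad
\mu\rho/2-N_x(\rho)\le j/2-N_x(\rho_{j-1}).
\]
Bounding a maximum by a sum, we obtain
\[
\E[2^{\eta_x(M)}]\le1+\sum_{j\ge1}\Bigl(16\,(e/4)^j+e\,(2/e)^{j/2}\Bigr)=O(1).
\]
The lemma follows because $\eta\le2^\eta$.

\end{document}
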